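# The Voronoigram Is Not Density-Free: Spurious Edges at Jumps of the Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voronoigram fits a function that is constant on the Voronoi cells of the design points, by least squares with a total variation (TV) penalty. Hu, Green and Tibshirani showed that this penalty is *density-free*: at a fixed smooth function it converges to $c_d\,\mathrm{TV}$, with $c_d$ independent of the design density. We ask whether the estimator inherits this property. For continuous densities it does, though with a different constant $\gamma_d\in(1,c_d)$. For a density that jumps by a factor $\rho$ across a hyperplane, it need not. The penalty at every smooth function still converges to $c_d\,\mathrm{TV}$, but the estimator pays a separate price $\beta_d(\rho)$ for discontinuities along the hyperplane. We prove that $\beta_d(\rho)<\gamma_d$ in every dimension when $\rho$ is large, and in high dimensions for all $\rho$ outside an exponentially small neighborhood of $1$. In these cases the Voronoigram fit to a linear function converges to a discontinuous function. The high-dimensional result rests on the estimate $c_d-\gamma_d\le Ce^{-cd}$, which determines the minimal cut constant of the Poisson–Voronoi tessellation up to an exponentially small error.

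## 1 Introduction

Suppose we observe
$$y_i=f_0(x_i)+z_i,\qquad i=1,\dots,n.$$
The design points are i.i.d. with density $p$ on $\Omega=(0,1)^d$, $d\ge2$. The errors are i.i.d., independent of the design, and have mean zero and finite variance. Let $\mathcal F_n$ be the space of functions that are constant on each cell $V_i$ of the Voronoi diagram of the design in $\Omega$. The *Voronoigram* is
$$\hat f_n=\operatorname*{argmin}_{f\in\mathcal F_n}\ \frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\,\mathrm{TV}(f).\tag{1}$$
It was proposed by Koenker (2005) and studied by Hu, Green and Tibshirani (2022), whose tuning parameter is our $n\lambda$. If $f=\theta_i$ on $V_i$, and $w_{ij}$ is the area of the facet between $V_i$ and $V_j$, then $\mathrm{TV}(f)$ equals $\mathrm{DTV}(\theta)=\sum_{\{i,j\}}w_{ij}|\theta_i-\theta_j|$.

For Lipschitz $p$ bounded away from zero and $f\in C^2$, Hu et al. prove that
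$$\mathrm{DTV}(f(x_1),\dots,f(x_n))\to c_d\,\mathrm{TV}(f)\quad\text{in probability}.\tag{2}$$
The limit does not involve $p$. This separates the Voronoigram from TV denoising on $\varepsilon$-neighborhood and nearest neighbor graphs, whose penalties converge to density-weighted versions of TV.

This paper asks whether the *estimator* is density-free. The loss in (1) depends on $p$ in any case. The question is whether, in large samples, it is paired with a constant multiple of TV.

### 1.1 Why is the limit of the penalty not enough?

The minimizer of (1) is not the interpolant of a fixed function. It can adjust its values cell by cell, so that its level sets follow favorable chains of facets. The relevant price of a unit area of discontinuity is therefore the area of the *cheapest* nearby surface made of facets.

Area per unit area does not change under rescaling, so this price is the same at every constant density. At a jump of $p$, however, cells of two different sizes meet, and scaling says nothing. We will show that cheaper surfaces are available there.

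### 1.2 Summary of contributions

- For fixed $\lambda$, we identify the limit of $\hat f_n$ when $p$ is continuous or has a jump across a hyperplane (Theorem 1). The effective penalty charges $\gamma_d$ off the hyperplane and $\beta_d(\rho)$ on it.

- We prove that $1<\gamma_d<c_d$, so (2) gives the wrong constant for the estimator even under uniform design. The gap is exponentially small in $d$ (Theorem 2).

- Our main result (Theorem 3) shows that $\beta_d(\rho)<\gamma_d$ for large $\rho$ in every dimension, and for almost all $\rho$ in high dimensions. The ratio $\gamma_d/\beta_d(\rho)$ can be of order $\sqrt d$. As a result, the Voronoigram creates edges that are absent from $f_0$ (Corollary 1).

### 1.3 Related work

**Graph-based TV.** García Trillos and Slepčev (2016) and García Trillos (2019) found variational limits on graphs with diverging degree. There the pointwise and variational limits agree. Weighted TV can create discontinuities because of its weight (Jalalzai, 2014). In our setting no weight is visible in (2).

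**Homogenization of cuts.** Effective surface tensions are known for stochastic lattices with uniformly regular cells (Alicandro, Cicalese and Ruf, 2015), for i.i.d. lattice capacities (Cerf and Théret, 2014), and for the planar Poisson–Delaunay graph with unit weights (Braides and Piatnitski, 2022). The existence of $\gamma_d$ is what these works lead one to expect. Our definition of it adapts the convex cell formula of Chambolle and Thouroude (2009). We prove Theorem 1 in full because we need varying densities and bounds that are explicit in $d$. The main contribution lies in Theorems 2 and 3.

**Interfaces between random media.** The closest precedent for Theorem 3 is Ahlberg, Damron and Sidoravicius (2016). They construct two weight distributions on the halves of $\mathbb Z^2$ for which travel along the interface is faster than in either half. Our proof for large $\rho$ uses the same principle, that an optimizer near the interface can draw on both media. Here the two media are rescalings of one another, and the optimizer is a hypersurface in any dimension.

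**Poisson–Voronoi geometry.** The constant $c_d$ is also the mean distortion of Voronoi paths (de Castro and Devillers, 2018; Edelsbrunner and Nikitenko, 2020). Those results concern a prescribed approximation, not an optimal one. Our Lemma 6 is an analog, for signed facet areas, of the concentration of cell volumes in high dimensions (Alishahi and Sharifitabar, 2008).

## 2 Surface tensions and basic properties

Let $e$ be the last coordinate vector, and call $e\cdot x$ the *height* of $x$. Put $\Sigma=\{x\in\Omega:e\cdot x=1/2\}$. We work under one of two assumptions.

**Assumption C.** The density $p$ is continuous and positive on $\overline\Omega$.

**Assumption J.** The density equals $p_->0$ below $\Sigma$ and $p_+>0$ above it. We write $\rho=p_+/p_-$.

A *Voronoi function* of a point set is constant on each cell $V_x$, and its value there is the *label* of $x$. We write $\mathrm{TV}(f;A)=|Df|(A)$, and $\mu_d$ for the volume of the unit ball. "With high probability" (w.h.p.) means with probability tending to one.

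### 2.1 The two surface tensions

Let $\Pi$ be a stationary Poisson process of intensity $\nu$, and let $\Pi^0=\Pi\cup\{0\}$. For a bounded measurable function $\psi$ of a point configuration, put $\psi_x=\psi(\Pi^0-x)$. Define
$$G_\nu(\psi)=\frac\nu2\,\mathbb E\sum_{x\in\Pi}w_{0x}\,|e\cdot x+\psi_x-\psi_0|,\qquad \gamma_d=\inf_\psi G_\nu(\psi),\tag{3}$$
where the facet areas are those of $\Pi^0$. By scaling, $\gamma_d$ does not depend on $\nu$.

Next let $\Pi_\rho$ be a Poisson process with intensity $1$ at negative heights and $\rho$ at positive heights. Let $H(x)=1\{e\cdot x>0\}$, and let $\bar H$ be the Voronoi function with labels $H(x)$. Put
$$Q_T=(-T/2,T/2)^d,\qquad Q'_T=(-T/2,T/2)^{d-1},\qquad Z_T=Q_T'\times\mathbb R.$$
Let $M_T$ be the minimum of $\mathrm{TV}(f;Z_T)$ over Voronoi functions with values in $[0,1]$ that equal $\bar H$ on all cells not contained in $Q_T$. Define
$$\beta_d(\rho)=\inf_{T>0}\frac{\mathbb EM_T}{T^{d-1}}.$$
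Reflection and scaling give $\beta_d(\rho)=\beta_d(1/\rho)$.

For $f\in\mathrm{BV}(\Omega)$ with traces $f^\pm$ on $\Sigma$, the *effective penalty* is
$$\mathrm{TV}_p(f)=\begin{cases}\gamma_d\,\mathrm{TV}(f)&\text{under Assumption C},\\[2pt] \gamma_d\,\mathrm{TV}(f;\Omega\setminus\Sigma)+\beta_d(\rho)\displaystyle\int_\Sigma|f^+-f^-|&\text{under Assumption J}.\end{cases}$$
It is $+\infty$ outside $\mathrm{BV}(\Omega)$.

### 2.2 Basic properties

**Cones.** The cones from $x$ over the facets of $V_x$ are disjoint and have heights $|x-y|/2$. Hence
$$\sum_yw_{xy}|x-y|\le2d\,|V_x|,\tag{4}$$
with equality unless the cell is cut by $\partial\Omega$. Together with isotropy and $\nu\,\mathbb E|V_0|=1$, this gives
$$G_\nu(0)=d\,\mathbb E|e\cdot\omega|=2\mu_{d-1}/\mu_d=c_d\sim\sqrt{2d/\pi},$$
where $\omega$ is uniform on the unit sphere. This is the constant in (2).

**Locality.** In units where the intensity is of order one, cell diameters have tails $Ce^{-ct^d}$. A cell and its neighbors are determined by the points within twice its diameter of the nucleus. Thus the largest cell of the design shrinks to zero. Likewise, w.h.p. as $T\to\infty$, all Poisson cells meeting $Q_T$ have diameter at most $\sqrt T$.

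Integrating the probability of an empty ball over the bisector, as in Appendix B of Hu et al., gives
$$\mathbb E[w_{ij}\mid x_i,x_j]\le Cn^{-(d-1)/d}e^{-cn|x_i-x_j|^d}.\tag{5}$$
So the edges with an endpoint in $A$ have mean total weight at most $Cn^{1/d}|A|$. The edges that cross $\Sigma$ and have an endpoint in $A'\times(0,1)$ have mean total weight at most $C|A'|$.

**Poissonization.** Let $A\subset\Omega$ be compact. Restricted to $A$, the design has a likelihood ratio with respect to the Poisson process of intensity $np$ that is at most
$$\max_k\frac{\mathbb P\{\mathrm{Poi}(n\int_{\Omega\setminus A}p)=k\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}=O(1).$$
By locality, statements about the diagram in a compact subset of $\Omega$ that hold w.h.p. for the Poisson process also hold w.h.p. for the design. We use this without further comment.

**Poincaré inequality.** If a box $D$ has sides at most $2\ell$ and $f_D$ is the mean of $f$ on it, averaging one coordinate at a time gives
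$$\|f-f_D\|_{L^1(D)}\le\sqrt d\,\ell\;\mathrm{TV}(f;D).\tag{6}$$

## 3 Asymptotics for the Voronoigram

We first record that the pointwise limit cannot detect a jump in $p$.

**Proposition 1.** *Under Assumption C or J, (2) holds for every $f\in C^1(\overline\Omega)$.*

The estimator is governed by $\mathrm{TV}_p$ instead.

**Theorem 1.** *Suppose Assumption C or J holds.*

*(a) Every subsequence has a further subsequence along which, almost surely, both of the following hold.*

- *If $f_n\in\mathcal F_n$ and $f_n\to f$ in $L^1$, then $\liminf\mathrm{TV}(f_n)\ge\mathrm{TV}_p(f)$.*
- *Every $f\in\mathrm{BV}(\Omega)$ is the $L^1$ limit of a recovery sequence $f_n\in\mathcal F_n$ with $\mathrm{TV}(f_n)\to\mathrm{TV}_p(f)$.*

*Moreover, $1\le\beta_d(\rho)\le\gamma_d=\beta_d(1)$.*

*(b) If $f_0$ is bounded and $\lambda>0$ is fixed, then $\hat f_n$ converges in $L^1$, in probability, to*
$$f_\lambda=\operatorname*{argmin}_f\ \frac12\int_\Omega(f-f_0)^2p+\lambda\,\mathrm{TV}_p(f).$$

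For continuous $p$, the Voronoigram is therefore density-free. Its constant is described next.

**Theorem 2.** *For every $d\ge2$, we have $1<\gamma_d<c_d$. There are absolute constants $c,C>0$ such that $c_d-\gamma_d\le Ce^{-cd}$ for all $d\ge2$. In particular, $\gamma_d\sim\sqrt{2d/\pi}$.*

The proofs are in Appendix A. The key step converts a flow along the Voronoi graph that is only approximately divergence-free into a lower bound for all Voronoi functions, with a loss that is polynomial in $d$.

**Remark 1.** Take a flat surface and any approximation to it by unions of Voronoi cells. Theorem 2 says that, in high dimensions, its area is inflated by a factor of about $\sqrt{2d/\pi}$, however the cells are chosen.

## 4 Jumps in the design density

Let $\Phi$ be the standard normal distribution function, and define
$$R(\rho)=\sqrt\pi\int_{\mathbb R}\frac{\rho\,\Phi(t)(1-\Phi(t))}{(1+(\rho-1)\Phi(t))^2}\,dt .$$

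**Theorem 3.** *(a) For every $d\ge2$,*
$$\limsup_{\rho\to\infty}\beta_d(\rho)<\gamma_d\qquad\text{and}\qquad\limsup_{\rho\to\infty}\beta_d(\rho)\le2.$$

*(b) There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$,*
$$\beta_d(\rho)<\gamma_d\quad\text{whenever}\quad|\log\rho|\ge e^{-cd}.$$
*As $d\to\infty$, we have $\beta_d(\rho)/\gamma_d\le R(\rho)+o(1)$ uniformly in $\rho$. The function $R$ decreases strictly from $1$ to $0$ as $|\log\rho|$ increases from $0$ to $\infty$.*

The proof is in Appendix B. Its consequence for regression can be computed exactly.

**Corollary 1.** *Under Assumption J, let $f_0(x)=e\cdot x$ and $0<\lambda\le\min(p_-,p_+)/(32\gamma_d)$. Put*
$$a_\pm=\sqrt{2\lambda\gamma_d/p_\pm},\qquad h_\pm=\sqrt{2\lambda(\gamma_d-\beta_d(\rho))/p_\pm}.$$
*Then $\hat f_n$ converges to the following function of $t=e\cdot x$:*
$$f_\lambda=\begin{cases}\operatorname{median}\{a_-,\,t,\,\tfrac12-h_-\},&t<\tfrac12,\\ \operatorname{median}\{\tfrac12+h_+,\,t,\,1-a_+\},&t>\tfrac12.\end{cases}$$
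*In the cases covered by Theorem 3, the limit has a jump of size $h_-+h_+>0$ across $\Sigma$.*

*Proof.* Note that $h_\pm\le a_\pm\le1/4$. Put $\xi(t)=\int_0^t(f_\lambda-f_0)p$. On $[0,1/2]$, this function rises from $0$ to $\lambda\gamma_d$, stays constant, and falls to $\lambda\beta_d(\rho)$. On $[1/2,1]$, it rises to $\lambda\gamma_d$, stays constant, and falls to $0$. Hence, for every $f\in\mathrm{BV}(\Omega)$,
$$\int(f_0-f_\lambda)f\,p=\int\xi\,D_ef\le\lambda\,\mathrm{TV}_p(f),$$
with equality at $f=f_\lambda$. This is the optimality condition for the problem in Theorem 1(b). ∎

**Remark 2.** The same calculation with $\beta_d(\rho)=\gamma_d$ gives a continuous limit. So the jump comes from the penalty, and not from the factor $p$ in the loss. Its size is of order $\sqrt\lambda$, the same order as the usual flattening near $\partial\Omega$.

**Remark 3.** None of this contradicts the limit theorem of Hu et al., which concerns a fixed function and a Lipschitz density. Densities with jumps are allowed in their risk bounds and are used in their experiments.

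## 5 Discussion

The Voronoigram ignores the value of the design density but can react to its discontinuities. Three questions remain open. We do not know whether $\beta_d(\rho)<\gamma_d$ for every $\rho\ne1$ in a fixed dimension, and our thresholds on $\rho$ and $d$ are not explicit. We have not treated curved interfaces. Finally, our results are for fixed $\lambda$, and it would be useful to know how quickly $\lambda$ can tend to zero while the spurious edge persists.

## Appendix A: Proofs for Section 3

### A.1 Roadmap

Step 1 obtains an optimal flow from (3) by duality. Step 2 shows that a flow gives a lower bound on TV in most small boxes. Step 3 combines the boxes. Step 4 treats the interface. We then prove the two theorems.

We abbreviate $\gamma=\gamma_d$ and $\beta=\beta_d(\rho)$. The symbol $\lesssim$ hides a factor $Cd^C$ with $C$ absolute.

### A.2 Step 1: an optimal flow

A *flow* is a translation-covariant measurable assignment of numbers $s_{xy}=-s_{yx}\in[-1,1]$ to neighboring points of $\Pi$. Put
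$$b_x=\sum_yw_{xy}s_{xy},\qquad m_x=\frac12\sum_yw_{xy}s_{xy}(y-x).$$
The *flux* of the flow is $\nu\,\mathbb Em_0$, computed in $\Pi^0$. By (4), $|m_x|\le d|V_x|$, so the flux has norm at most $d$.

**Lemma 1.** *There is a flow with $b_x\equiv0$ and flux $\gamma e$.*

*Proof.* Let $\mathsf M=\frac\nu2\mathbb E\sum_xw_{0x}\delta_{(\Pi^0,x)}$. This finite measure is invariant under the reversal $(\Pi^0,x)\mapsto(\Pi^0-x,-x)$, by Mecke's formula. By (3), $\gamma$ is the distance in $L^1(\mathsf M)$ from $e\cdot x$ to the space of gradients $\psi_x-\psi_0$.

Hahn–Banach gives a function $s$ with $|s|\le1$ that annihilates gradients and satisfies $\int s\,(e\cdot x)\,d\mathsf M=\gamma$. Both $e\cdot x$ and the gradients are odd under reversal, so we may replace $s$ by its odd part. Then
$$0=\int s\,(\psi_x-\psi_0)\,d\mathsf M=-\nu\,\mathbb E[\psi_0b_0]$$
for all $\psi$, so $b_0=0$.

For any unit vector $u$, the $u$-component of the flux equals $\int s\,(u\cdot x+\psi_x-\psi_0)\,d\mathsf M$ for every $\psi$. By isotropy it is at most $\gamma$. Equality holds for $u=e$, so the flux is $\gamma e$. ∎

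### A.3 Step 2: a local inequality

Let $D=(0,\ell)^{d-1}\times(-\ell,\ell)$, with upper and lower halves $D^\pm$. Put
$$\chi(x)=1-|e\cdot x|/\ell\ \text{ on }D,\qquad \Delta f=\frac1\ell\Big(\int_{D^+}f-\int_{D^-}f\Big).$$
Call $D$ *$(\kappa,\delta)$-good* if each point of $\overline D$ is within $\ell$ of the process, and every Voronoi function with values in $[0,1]$ satisfies
$$\kappa|\Delta f|\le\int_D\chi\,d|Df|+\delta\,\mathrm{TV}(f;D)+\delta\ell^{d-1}.\tag{7}$$
This notion is scale invariant, and it depends only on the points within distance $\ell$ of $D$.

Given a flow with flux $\kappa e$, $\kappa\ge0$, define stationary fields by
$$b(z)=b_x/|V_x|,\qquad\sigma(z)=m_x/|V_x|-\kappa e,\qquad z\in V_x.$$
Then $\mathbb E|b(0)|=\nu\,\mathbb E|b_0|$, $\mathbb E\sigma(0)=0$ and $|\sigma|\le2d$. Let $a(r)$ be the expected norm of the average of $\sigma$ over a cube of side $r$. Let $\pi(r,\ell)$ be the probability that some cell meeting $\overline D$ has diameter greater than $r$.

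**Lemma 2.** *If $0<\tau<1/8$ and $r\le\tau\ell/4$, then*
$$\mathbb P\{D\text{ is not }(\kappa,\delta)\text{-good}\}\lesssim\pi(r,\ell)+\frac1\delta\Big(\tau+\frac r{\tau^2\ell}+\frac{a(r)}\tau+\ell\,\mathbb E|b(0)|\Big).$$

*Proof.* Mollify $(1-2\tau-|e\cdot x|/\ell)_+$ at scale $\tau\ell$, and multiply by cutoffs in the other coordinates. This gives a smooth $\phi$ with $0\le\phi\le\chi$, supported at distance at least $\tau\ell$ from $\partial D$, such that
$$\|\nabla\phi\|_\infty\lesssim(\tau\ell)^{-1},\qquad\|\nabla^2\phi\|_\infty\lesssim(\tau\ell)^{-2},\qquad\|\partial_e\phi-\partial_e\chi\|_{L^1(D)}\lesssim\tau\ell^{d-1}.$$
Assume that all cells meeting $\overline D$ have diameter at most $r$. Then all cells involved below lie in $D$. Let $f$ have labels $\theta_x\in[0,1]$, and put $\phi_{xy}=(\phi(x)+\phi(y))/2$. Since $|s_{xy}|\le1$,
$$S:=\sum_{\{x,y\}}w_{xy}s_{xy}\phi_{xy}(\theta_y-\theta_x)\le\int_D\chi\,d|Df|+r\|\nabla\phi\|_\infty\mathrm{TV}(f;D).$$
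Summation by parts, Taylor's formula and (4) give
$$S=-\sum_x\theta_x\big(\phi(x)b_x+\nabla\phi(x)\cdot m_x+\epsilon_x\big),\qquad|\epsilon_x|\le dr\|\nabla^2\phi\|_\infty|V_x|.$$
Consequently,
$$\Big|S+\int f\,\nabla\phi\cdot(\kappa e+\sigma)\Big|\lesssim\int_D|b|+\frac r{\tau^2\ell}\,\ell^{d-1}.$$
The term $-\kappa\int f\,\partial_e\phi$ differs from $\kappa\Delta f$ by $\lesssim\tau\ell^{d-1}$.

For the term with $\sigma$, cover the support of $\phi$ by disjoint cubes $K\subset D$ of side $r$. On each cube, replace $f$ by its mean, using (6), and replace $\nabla\phi$ by its value at the center. This yields
$$\Big|\int f\,\nabla\phi\cdot\sigma\Big|\lesssim\frac r{\tau\ell}\mathrm{TV}(f;D)+\frac r{\tau^2\ell}\ell^{d-1}+\frac1{\tau\ell}\sum_K\Big|\int_K\sigma\Big|.$$
The random error terms $\int_D|b|$ and $\sum_K|\int_K\sigma|$ do not depend on $f$. Apply Markov's inequality to them. Replacing $f$ by $1-f$ gives the absolute value in (7). ∎

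### A.4 Step 3: combining the boxes

A cheap surface could try to pass through the exceptional boxes. The next lemma limits the gain. Its counting argument is the usual one for greedy lattice animals (see Martin, 2002). We write $D_1$ for the derivative in the first coordinate direction $e_1$.

**Lemma 3.** *Fix $q\in(0,1)$. Let $B$ be a random union of closed unit grid cubes in $[0,N]^d$. Suppose that any $m$ cubes in a common two-dimensional layer parallel to $e_1$ and $e$ all belong to $B$ with probability at most $q^m$.*

*Then, w.h.p. as $N\to\infty$, all $u\in\mathrm{BV}$ and all $\zeta\in C_c^1((0,N)^d)$ with $|\zeta|\le1$ satisfy*
$$\int\zeta\,D_eu\le|D_eu|(W\setminus\operatorname{int}B)+Cq^{1/4}(1+N\|\nabla\zeta\|_\infty)\,(|D_1u|+|D_eu|)(W),$$
*where $W=\operatorname{supp}\zeta$ and $C$ is absolute.*

*Proof.* Put $\epsilon=q^{1/4}$. Work in one layer, with horizontal coordinate $t$ and vertical coordinate $v$. Consider paths made of rightward and vertical segments. The cost of a path is its horizontal length outside $B$ plus $\epsilon$ times its vertical length. Let $h(t,v)$ be the infimal cost of reaching $(t,v)$ from the line $\{t=0\}$.

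Then $h\le t$. Almost everywhere, we also have
$$|\partial_vh|\le\epsilon,\qquad0\le\partial_th\le1_{B^c}.$$
To see that $h$ is nondecreasing in $t$, stop a path at an earlier abscissa and finish it vertically.

We claim that w.h.p. $h\ge t-C\epsilon N$ on $[0,N]^2$ in all layers. Tile the plane by squares of side $\lceil\epsilon^{-2}\rceil$. A path of cost at most $N+1$ ending in $[0,N]^2$ has length at most $CN/\epsilon$. For large $N$, it is therefore covered by a connected set of $k=\lceil C\epsilon N\rceil$ tiles. Over all layers, there are at most $(N+2)^dC^k$ such sets.

For a fixed set, let $Y$ be the number of squares of $B$ that it contains. Expanding the product over squares gives
$$\mathbb E2^Y\le(1+q)^{4k\epsilon^{-4}}\le e^{4k}.$$
By a union bound, w.h.p. $Y\le C'k$ for all these sets. The horizontal length of a path inside $B$ is at most $Y$, which proves the claim.

For smooth $h$, integration by parts in the plane gives
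$$\int\zeta\,\partial_vu=\int\zeta\,(\partial_th\,\partial_vu-\partial_vh\,\partial_tu)+\int(h-t)(\partial_t\zeta\,\partial_vu-\partial_v\zeta\,\partial_tu).$$
Apply this to mollifications of $h$. Their $t$-derivatives lie in $[0,1]$ and eventually vanish at each point of $\operatorname{int}B$. Dominated convergence gives the stated bound on each planar slice. Integrate over the other $d-2$ coordinates. ∎

Now fix an open set $U\subset\Omega$ and $\zeta\in C_c^1(U)$ with $|\zeta|\le1$. Tile space by cubes of side $\ell_n=\ell n^{-1/d}$. A *box* is the interior of the union of two vertically adjacent closed cubes.

**Lemma 4.** *Let $0\le\kappa\le d$ and $0<\delta,q<1/4$. Suppose that, for the Poisson process of intensity $np$ and all large $n$, each box whose closure meets $\operatorname{supp}\zeta$ is $(\kappa,\delta)$-good with probability at least $1-q$. Then w.h.p. every $f\in\mathcal F_n$ satisfies*
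$$(1-2\sqrt\delta)\,\kappa\int\zeta\,D_ef\le\Big[1+Cd^C\big(\sqrt\delta+q^{1/100}(1+\|\nabla\zeta\|_\infty)\big)\Big]\mathrm{TV}(f;U),$$
*with $C$ absolute. The same holds with $e$ replaced by any unit vector and the grid rotated accordingly.*

*Proof.* By the coarea formula we may assume that $f$ takes values in $\{0,1\}$. Put $\eta=\sqrt\delta$. On each cube, let $u$ be the mean of $f$ clipped to $[\eta,1-\eta]$.

Suppose the values $u^\pm$ on the two halves of a box $D$ differ. Then $f_D\in[\eta/2,1-\eta/2]$, and (6) gives $\eta\ell_n^{d-1}\le\sqrt d\,\mathrm{TV}(f;D)$. For a good box, (7) therefore implies
$$\kappa\,\ell_n^{d-1}|u^+-u^-|\le\int_D\chi\,d|Df|+2\sqrt{d\delta}\;\mathrm{TV}(f;D).$$
Let $B$ be the union of the closures of the boxes near $W=\operatorname{supp}\zeta$ that are not good. The functions $\chi$ of the different boxes sum to at most one, and each point lies in at most two boxes. Hence
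$$\kappa|D_eu|(W\setminus\operatorname{int}B)\le(1+4\sqrt{d\delta})\,\mathrm{TV}(f;U).$$
Comparing means on adjacent cubes also gives $(|D_1u|+|D_eu|)(W)\le4\,\mathrm{TV}(f;U)$.

A cube lies in $B$ with probability at most $2q$. Among any $m$ cubes of a layer, at least $m/25$ of these events are independent. So Lemma 3 applies with $(2q)^{1/25}$ in place of $q$, and bounds $\int\zeta\,D_eu$.

Finally, clipping $f$ itself gives $\eta+(1-2\eta)f$. By (6),
$$(1-2\eta)\int\zeta\,D_ef\le\int\zeta\,D_eu+\sqrt d\,\ell_n\|\nabla\zeta\|_\infty\mathrm{TV}(f;U).$$
Since $\ell_n\to0$, the lemma follows. ∎

Apply this to the flow of Lemma 1. The ergodic theorem gives $a(r)\to0$. In Lemma 2, take $r=\sqrt\ell$, let $\ell\to\infty$, and then let $\tau\to0$. For each $\delta>0$, a box is then $(\gamma,\delta)$-good with probability tending to one as $\ell\to\infty$.

If $p$ is continuous on $U$, the rescaled process near a box is within $o(1)$ in total variation distance of a homogeneous one, uniformly over the boxes near $W$. Thus, for every $\epsilon>0$ and unit vector $u$, w.h.p.
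$$\gamma\int\zeta\,D_uf\le(1+\epsilon)\,\mathrm{TV}(f;U)\qquad\text{for all }f\in\mathcal F_n.\tag{8}$$

### A.5 Step 4: the interface

For $S>0$, tile the hyperplane of height zero by translates of $Q'_S$. Use a minimizer for $M_S$ in each corresponding cube, and $\bar H$ elsewhere. Call the result the *tiled function*. A modified cell lies inside a single cylinder, so the costs add. The mean cost per unit base area is $\beta^S=\mathbb EM_S/S^{d-1}$.

The mean cost of $\bar H$ is $c_d(\rho)=\mathbb E\,\mathrm{TV}(\bar H;Z_1)$. It is finite, and is computed in Appendix B.1.

**Lemma 5.** *For each $\epsilon>0$ there is $K$ such that, w.h.p. as $T\to\infty$, all Voronoi functions $f$ of $\Pi_\rho$ and all $a,b\in\mathbb R$ satisfy*
$$\mathrm{TV}(f;Q_T)+\frac KT\|f-a-bH\|_{L^1(Q_T)}\ge(\beta-\epsilon)\,|b|\,T^{d-1}.$$

*Proof.* Use the tiled function on the tiles inside $Q_T$, and $\bar H$ elsewhere. By the ergodic theorem, this bounds $M_T/T^{d-1}$ by a variable converging to $\beta^S$ in $L^1$. Since $S$ is arbitrary, $\mathbb E(M_T/T^{d-1}-\beta)_+\to0$. The mean of $M_T/T^{d-1}$ is at least $\beta$, so $M_T/T^{d-1}\to\beta$ in $L^1$.

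By homogeneity and truncation, assume $a=0$, $b=1$ and $0\le f\le1$. Take a cutoff $\chi$ that equals $1$ on $Q_{(1-2\eta)T}$, vanishes outside $Q_{(1-\eta)T}$, and has Lipschitz constant $2/(\eta T)$. W.h.p. the cells meeting $Q_T$ have diameter at most $\sqrt T$. The labels $\chi(x)f(x)+(1-\chi(x))H(x)$ are then admissible for $M_T$. The product rule for differences and (4) give
$$M_T\le\mathrm{TV}(f;Q_T)+\mathrm{TV}(\bar H;Z_T\setminus Q_{(1-3\eta)T})+\frac{2d}{\eta T}\|f-\bar H\|_{L^1(Q_T)}.$$
By the ergodic theorem, the middle term is w.h.p. at most $(3d\eta\,c_d(\rho)+o(1))T^{d-1}$. Also $\|\bar H-H\|_{L^1(Q_T)}\le2T^{d-1/2}$. Choose $\eta$ small. ∎

We will also use the following consequence. Let $g$ be a random Voronoi function with values in $[0,1]$, whose labels equal $H(x)$ outside a fixed horizontal slab. Then w.h.p. $\|g-H\|_{L^1(Q_T)}=O(T^{d-1/2})$, so
$$\beta\le\liminf_{T\to\infty}\ \mathbb E\,\mathrm{TV}(g;Z_T)/T^{d-1}.\tag{9}$$

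### A.6 Proofs of Theorem 1 and Proposition 1

We pass to subsequences along which countably many of the high-probability events hold eventually, almost surely.

**Lower bound.** Let $f_n\to f$ in $L^1$, with $\mathrm{TV}(f_n)$ bounded. Apply (8) to a countable dense family of sets, test functions and directions. This gives $\gamma|D_uf|(U)\le\liminf\mathrm{TV}(f_n;U)$ whenever $p$ is continuous on the open set $U$. The measure $|Df|$ is the supremum of the measures $|D_uf|$. Summing over disjoint open sets therefore gives
$$\gamma\,\mathrm{TV}(f;U)\le\liminf\mathrm{TV}(f_n;U).\tag{10}$$
This settles Assumption C.

Under Assumption J, cover $\Sigma$ by grid cubes $Q$ of side $r=1/k$ centered on it, omitting those that touch $\partial\Omega$. Apply Lemma 5, rescaled, in each cube. Take $a_Q$ and $a_Q+b_Q$ to be the means of $f^-$ and $f^+$ over $Q\cap\Sigma$. By the definition of traces, as $r\to0$,
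$$\frac1r\sum_Q\|f-a_Q-b_Q1_{\{e\cdot x>1/2\}}\|_{L^1(Q)}\to0,\qquad\sum_Q|b_Q|r^{d-1}\to\int_\Sigma|f^+-f^-|.$$
So every slab around $\Sigma$ contributes at least $\beta\int_\Sigma|f^+-f^-|$ to $\liminf\mathrm{TV}(f_n)$. Apply (10) outside the slab, and shrink the slab.

**A law of large numbers.** Fix $\epsilon>0$. Choose $\psi$ with $G_1(\psi)\le\gamma+\epsilon$ that depends only on the points in a fixed ball. This is possible by martingale approximation, because
$$|G_1(\psi)-G_1(\psi')|\le\mathbb E\Big[|\psi_0-\psi_0'|\sum_xw_{0x}\Big].$$
Let $A\subset\Omega$ be a closed cube near which $p$ is continuous, and let $p_A$ be the density at its center. For $\xi\in\mathbb R^d$, take a rotation $O$ with $O\xi=|\xi|e$. With $X$ the design, define
$$k_i=|\xi|(np_A)^{-1/d}\,\psi\big((np_A)^{1/d}O(X-x_i)\big).$$
Then, in probability,
$$\frac12\sum_{x_i\in A}\sum_jw_{ij}|\xi\cdot(x_j-x_i)+k_j-k_i|\to|\xi|\int_AG_{p(x)/p_A}(\psi)\,dx.\tag{11}$$
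This is a law of large numbers for stabilizing functionals (Penrose and Yukich, 2003), and can be checked directly as follows.

In rescaled units, each summand is bounded by a polynomial in the cell diameter. Discarding cells of rescaled diameter above $K$ changes the sum by an amount that is small in $L^1$, uniformly in $n$. The remaining summands are bounded and have finite range. Their sum has variance $O(1/n)$ in the Poisson model, and its mean converges by continuity of $p$. The same truncation shows that $G_\nu(\psi)$ is continuous in $\nu$.

**Recovery sequences.** A BV function on a box is an $L^1$ limit of continuous piecewise affine functions whose total variations converge. Traces converge in $L^1$ under such approximation (Ambrosio, Fusco and Pallara, 2000, Theorem 3.88). By a diagonal argument, it suffices to treat countably many $f$ that equal $f^-$ below $\Sigma$ and $f^+$ above it, where $f^\pm$ are continuous and piecewise affine on $\overline\Omega$. Under Assumption C we take $f^+=f^-$.

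Choose finitely many disjoint closed cubes $A$ that avoid $\Sigma\cup\partial\Omega$ and cover all but volume $\epsilon$ of $\Omega$. Choose them so that $f$ is affine on each, and so small that $G_{p(x)/p_A}(\psi)\le\gamma+2\epsilon$ on $A$. Define $k_i$ as above for $x_i\in A$, with $\xi=\nabla f$, and put $k_i=0$ elsewhere.

Under Assumption J, choose $S$ with $\beta^S\le\beta+\epsilon$. Let $\eta_i$ be the labels of the tiled function, rescaled to $\Sigma$, on tiles at distance at least $\epsilon$ from $\partial\Omega$. Elsewhere put $\eta_i=1\{e\cdot x_i>1/2\}$. Under Assumption C, put $\eta_i=0$. Let $f_n$ have labels
$$\theta_i=(1-\eta_i)f^-(x_i)+\eta_if^+(x_i)+k_i.$$
Then $f_n\to f$ in $L^1$. By (11), the edges inside the cubes $A$ cost at most $(\gamma+2\epsilon)\mathrm{TV}(f;\Omega\setminus\Sigma)+o(1)$.

W.h.p. every other edge has an endpoint outside the cubes. If $L$ is a Lipschitz constant for $f^\pm$, such an edge satisfies
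$$|\theta_i-\theta_j|\le L|x_i-x_j|+|k_i-k_j|+|\eta_i-\eta_j|\,|f^+-f^-|(x_j).$$
We sum the three terms with weights $w_{ij}$.

- The first contributes at most $2dL\epsilon+o(1)$, by (4).
- The second is $O(n^{-1/d})$, and is nonzero only within $o(1)$ of the boundaries of the cubes. It contributes $o(1)$ in probability, by (5).
- The third contributes at most $\beta^S\int_\Sigma|f^+-f^-|+o(1)$ over the tiles, by the ergodic theorem. The remaining strip along $\partial\Omega$ contributes $O(\epsilon)$ in mean, by (5).

Thus $\mathrm{TV}(f_n)\le\mathrm{TV}_p(f)+O(\sqrt\epsilon)$ with probability at least $1-\sqrt\epsilon-o(1)$. Since $\epsilon$ is arbitrary, recovery sequences exist along a subsequence.

The two properties in (a) imply that $\mathrm{TV}_p$ is lower semicontinuous and that $\mathrm{TV}_p\ge\mathrm{TV}$. Applied to horizontal step functions, these facts give $1\le\beta\le\gamma$. The uniform density satisfies both assumptions, so $\beta_d(1)=\gamma$.

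**Proposition 1.** Take $\psi=0$ in (11), and recall that $G_\nu(0)=c_d$ for all $\nu$. Bounding the remaining edges by (4) proves (2) for continuous piecewise affine $f$. These functions approximate $C^1$ functions in Lipschitz norm, and (4) controls the error.

**Part (b).** A cell contains a fixed fraction of the ball whose radius is half the distance to the nearest neighbor. By the law of large numbers for these distances, w.h.p. at most $Cn/K$ cells have volume below $1/(Kn)$.

Now let $g_n\in\mathcal F_n$ converge to $g$ in $L^1$, and fix $\epsilon>0$. If a Lipschitz function $h$ is close enough to $g$ in $L^1$, it follows that $|g_n(x_i)-h(x_i)|\le\epsilon$ for all but $\epsilon n$ indices, for large $n$. Truncate the squared loss, apply the ordinary law of large numbers with $h$, and let $h\to g$. This gives
$$\liminf\frac1n\sum_i(y_i-g_n(x_i))^2\ge\int(g-f_0)^2p+\mathrm{Var}(z_1).$$
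If the $g_n$ are uniformly bounded, the averages converge to the right-hand side.

Comparison with $f=0$ in (1) bounds both $\mathrm{TV}(\hat f_n)$ and $n^{-1}\sum_i\hat f_n(x_i)^2$. So $\hat f_n$ is bounded on half of the cells, whose total volume is bounded below. By (6), the sequence is bounded in BV, and hence precompact in $L^1$.

The minimizer $f_\lambda$ exists by lower semicontinuity, is unique by strict convexity, and is bounded by truncation. Compare $\hat f_n$ with a truncated recovery sequence for $f_\lambda$, and use the two lower bounds. Every limit point of $\hat f_n$ minimizes the limiting objective, so it equals $f_\lambda$. ∎

### A.7 Proof of Theorem 2

Throughout, $f_n$ is a recovery sequence for $f(x)=e\cdot x$ under the uniform density. Thus $\mathrm{TV}(f_n)\to\gamma$, and $\int\zeta\,D_ef_n\to\int\zeta$ for $\zeta\in C_c^1(\Omega)$.

**The inequality $\gamma<c_d$.** Suppose $\gamma=c_d$. The flow of Lemma 1 then satisfies $\int s\,(e\cdot x)\,d\mathsf M=\int|e\cdot x|\,d\mathsf M$, so $s_{0x}=\operatorname{sign}(e\cdot x)$. Hence $\sum_xw_{0x}\operatorname{sign}(e\cdot x)=0$ almost surely.

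With positive probability, however, $V_0$ is a simplex with exactly one facet facing downward. A facet of a simplex has smaller area than the other facets together. This is a contradiction.

**The inequality $\gamma>1$.** Fix $0\le\zeta\le1$ in $C_c^1(\Omega)$ with $\int\zeta=1/2$, and let $W=\operatorname{supp}\zeta$. Call a closed grid cube of side $\ell n^{-1/d}$ that meets $W$ *bad* if either of the following holds:

- one of its points is farther than $\ell n^{-1/d}$ from the process;
- it meets a facet whose unit normal $u$ has $|u\cdot e|>1-\alpha$.

These events have finite range. Their probability can be made arbitrarily small by choosing $\ell$ large and then $\alpha>0$ small. Let $B$ be the union of the bad cubes. For suitable $\ell$ and $\alpha$, Lemma 3 gives
$$\liminf\mathrm{TV}(f_n;W\setminus\operatorname{int}B)\ge1/4.$$
On this set $|D_ef_n|\le(1-\alpha)|Df_n|$. Therefore $1\le\liminf|D_ef_n|(\Omega)\le\gamma-\alpha/4$.

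**High dimensions.** Take $\nu=1/\mu_d$, so that a ball of radius $t$ contains $t^d$ points on average. Use the flow $s_{xy}=\operatorname{sign}(e\cdot(y-x))$. By symmetry its flux is $c_de$. We just saw that its divergence is nonzero, but it is very small.

**Lemma 6.** *For $d\ge8$, we have $\nu\,\mathbb E|b_0|\le Cd\,(0.9)^d$, with $C$ absolute.*

*Proof.* By reflection, $\mathbb Eb_0=0$. The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) bounds $\mathrm{Var}(b_0)$ by $\nu\int\mathbb E(\delta_xb_0)^2dx$, where $\delta_xb_0$ is the change caused by adding the point $x$.

Adding $x$ removes the part of $\partial V_0$ consisting of those $z$ with $x\in B(z,|z|)$. Let $S_x$ be its area. The new facet is covered by the projection of this part, so it has area at most $S_x$. Thus $|\delta_xb_0|\le2S_x$.

Let $t(\omega)$ be the radial function of $V_0$, and put $B_\omega=B(t(\omega)\omega,t(\omega))$. Let $r_0$ be half the distance from $0$ to $\Pi$. Every facet hyperplane is at distance at least $r_0$ from the origin. Polar coordinates therefore give
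$$\nu S_x\le\frac d{r_0}\,\mathbb E_\omega\big[t(\omega)^d\,1\{x\in B_\omega\}\big],$$
with $\omega$ uniform on the sphere.

For two directions, put $t_*=\max\{t(\omega),t(\omega')\}$. Then
$$B_\omega\cap B_{\omega'}\subset\{x:|x|^2<t_*(\omega+\omega')\cdot x\},$$
which is a ball of radius $t_*|\omega+\omega'|/2$. Squaring the bound on $S_x$ and integrating over $x$, we obtain
$$\nu^2\,\mathrm{Var}(b_0)\le4d^2\,\mathbb E_{\omega,\omega'}\Big[\Big|\frac{\omega+\omega'}2\Big|^d\,\mathbb E\big(r_0^{-2}t_*^{3d}\big)\Big].$$
Each of $t(\omega)^d$, $t(\omega')^d$ and $(2r_0)^d$ is a standard exponential variable. By Cauchy–Schwarz, the inner expectation is bounded by an absolute constant for $d\ge8$.

Finally, using $\mathbb E\exp(s\,\omega\cdot\omega')\le\exp(s^2/(2d))$,
$$\mathbb E\Big|\frac{\omega+\omega'}2\Big|^d=\mathbb E\Big(\frac{1+\omega\cdot\omega'}2\Big)^{d/2}\le2^{-d/2}\exp(d/8)\le(0.81)^d.\qquad∎$$

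Now let $d$ be large, and set
$$\ell=\exp(d/20),\qquad r=\ell^{1/2},\qquad\tau=\ell^{-1/16},\qquad\delta=\ell^{-1/32}.$$
Lemma 6 gives $\ell\,\mathbb E|b(0)|\lesssim\ell^{-1}$.

A unit cube is empty with probability $\exp(-\nu)\le\exp(-2^d)$. There are $\exp(O(d^2))$ unit grid cubes within distance $\ell$ of $D$. If none is empty, every cell meeting $\overline D$ has diameter at most $2\sqrt d$. Thus $\pi(2\sqrt d,\ell)\le\exp(-2^{d-1})$.

To bound $a(r)$, replace $\sigma(z)$ by zero unless the cell containing $z$ lies in $B(z,\ell^{1/4})$. The change is negligible by the last estimate. The modified field is bounded by $2d$, and its value at $z$ depends only on the points in $B(z,3\ell^{1/4})$. A variance bound gives
$$a(r)\lesssim(\ell^{1/4}/r)^{1/2}=\ell^{-1/8}.$$
By Lemma 2, a box is $(c_d,\delta)$-good except with probability $q\lesssim\ell^{-1/32}$.

Put $\eta=\ell^{-1/6400}$. Choose $0\le\zeta\le1$ with $\int\zeta\ge1-\eta$ and $\|\nabla\zeta\|_\infty\lesssim1/\eta$. Apply Lemma 4 to $f_n$, after rescaling the intensity, and let $n\to\infty$. We get
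$$(1-2\sqrt\delta)(1-\eta)\,c_d\le(1+Cd^C\eta)\,\gamma.$$
Both $\eta$ and $\delta$ are exponentially small in $d$, so $c_d-\gamma\le Ce^{-cd}$. ∎

## Appendix B: Proofs for Section 4

### B.1 The cost of the flat labeling

Since $\bar H$ is admissible for $M_T$, we have $\beta_d(\rho)\le c_d(\rho)$. We compute the right-hand side.

A point $z$ on the facet between $x$ and $y$ is the center of an empty ball through both points. Write $x=z+ru$ and $y=z+rv$ with unit vectors $u,v$. The gradient in $z$ of $|z-x|-|z-y|$ has norm $|u-v|$. So the coarea formula gives
$$d\mathcal H^{d-1}(z)\,dx\,dy=|u-v|\,r^{2d-2}\,dr\,du\,dv\,dz.\tag{12}$$
Write the height of $z$ as $rs$. Let $W(s)$ be the fraction of the unit ball with height above $-s$. For independent uniform unit vectors $u,v$, put
$$A(s)=\mathbb E\big[|u-v|\,1\{e\cdot v<-s<e\cdot u\}\big].$$
The ball is empty with probability $\exp\{-\mu_dr^d(1+(\rho-1)W(s))\}$. Mecke's formula, (12) and $\int_0^\infty r^{2d-1}\exp(-ar^d)\,dr=1/(da^2)$ give
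$$c_d(\rho)=d\int_{-1}^1\frac{\rho\,A(s)}{(1+(\rho-1)W(s))^2}\,ds.$$
In particular,
$$c_d(1)=d\,\mathbb E\big[|u-v|\,(e\cdot(u-v))_+\big]=d\,\mathbb E|e\cdot\omega|=c_d,$$
because $u-v$ is isotropic and $\mathbb E|u-v|^2=2$.

Substitute $x=\log(W/(1-W))$, and let $g(x)=\exp(x)/(1+\exp(x))^2$ be the logistic density. Then
$$c_d(\rho)=\int_{\mathbb R}g(x+\log\rho)\,k_d(x)\,dx,\qquad k_d(x)=\frac{d\,A(s)}{W'(s)}.\tag{13}$$
The function $k_d$ is even. Also,
$$A(s)\le2\,\mathbb P\{e\cdot u>|s|\}\le\frac2{|s|}\,\mathbb E\big[e\cdot u;\ e\cdot u>|s|\big]=\frac{2W'(s)}{d|s|}.$$
Hence $k_d\le2/|s|$. Since $k_d$ is bounded and $|s|\to1$ as $|x|\to\infty$, (13) gives $\limsup_{\rho\to\infty}c_d(\rho)\le2$. This is the second claim of Theorem 3(a).

### B.2 Proof of Theorem 3(b)

Put $s=t/\sqrt d$, and let $\varphi=\Phi'$. As $d\to\infty$, we have $|u-v|\to\sqrt2$ in probability. Locally uniformly in $t$,
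$$A(s)\to\sqrt2\,\Phi(t)(1-\Phi(t)),\qquad W(s)\to\Phi(t),\qquad W'(s)/\sqrt d\to\varphi(t).$$
The bound $k_d/\sqrt d\le2/|t|$ controls the tails. Therefore, uniformly on $\mathbb R$,
$$\frac{k_d(x)}{\sqrt d}\to\sqrt2\,k(x),\qquad\text{where }k(x)=\frac{\Phi(t)(1-\Phi(t))}{\varphi(t)}\ \text{ at }\ x=\log\frac{\Phi(t)}{1-\Phi(t)}.$$
Regard $c_d(\rho)/c_d$ as a function of $v=\log\rho$. Since $g,g',g''$ are integrable, this function converges uniformly, together with its first two derivatives, to
$$\widetilde R(v)=\sqrt\pi\int g(x+v)k(x)\,dx=R(\rho).$$

The normal hazard function $\varphi/(1-\Phi)$ is strictly convex (Sampford, 1953). Hence $1/k=\varphi/\Phi+\varphi/(1-\Phi)$ is even and strictly convex in $t$. So $k$ is even and decreases strictly to zero on $[0,\infty)$. It follows that $\widetilde R$ is even, tends to zero at infinity, and satisfies
$$\widetilde R'(v)=\sqrt\pi\int_0^\infty(-k'(x))\,\big(g(x+v)-g(x-v)\big)\,dx<0\quad(v>0),$$
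$$\widetilde R''(0)=-\sqrt\pi\int g'k'<0.$$
Each function $c_d(\rho)/c_d$ is even in $v$ and equals $1$ at $v=0$. We use the convergence of second derivatives near zero and uniform convergence elsewhere. For all large $d$ and all $\rho$, this gives
$$c_d(\rho)/c_d\le1-c\min\{(\log\rho)^2,1\},$$
with $c>0$ absolute. By Theorem 2, $\gamma_d/c_d\ge1-Ce^{-c'd}$. Since $\beta_d(\rho)\le c_d(\rho)$, all claims of part (b) follow. ∎

### B.3 Proof of Theorem 3(a)

It remains to show that $\limsup_{\rho\to\infty}\beta_d(\rho)<\gamma$. We start from a nearly optimal surface in the dense half-space, whose cost is almost deterministic when $\rho$ is large. We then move it down to the interface wherever the sparse points happen to offer a nearly flat surface. Constants in this subsection depend on $d$.

**Step 1: a background surface.** Fix $\epsilon'>0$. Since $\beta_d(1)=\gamma$, we can choose $S$ so that the tiled function of a homogeneous process has mean cost $\gamma'\in[\gamma,\gamma+\epsilon']$ per unit base area.

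Let $Y$ be a homogeneous process of intensity $\rho$ that agrees with $\Pi_\rho$ at positive heights. Let $g^Y$ be its tiled function along the hyperplane of height $1$, with tiles of side $S\rho^{-1/d}$. For large $\rho$, its labels are $0$ below height $1/2$ and $1$ above height $3/2$. Define a Voronoi function $g$ of $\Pi_\rho$ by using the same labels at positive heights and the label $0$ at negative heights.

A point on the jump set of $g$ or $g^Y$ is the center of an empty ball that meets the slab of heights $[1/2,3/2]$. If its radius $r$ is below $1/4$, the ball lies at positive heights. Such a point contributes equally to $|Dg|$ and $|Dg^Y|$, and has height in $(0,2)$.

If $r\ge1/4$, the ball has volume at least $cr^{(d-1)/2}$ at positive heights. By (12), such points have mean area per unit base area at most
$$C\rho^2\int_{1/4}^\infty(1+2r)\,r^{2d-2}\exp\big(-c\rho\,r^{(d-1)/2}\big)\,dr=o(1)\qquad(\rho\to\infty).$$
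So $g$ has mean cost $\gamma'+o(1)$. Rescaling $Y$ and applying the ergodic theorem also shows that, for each fixed $T$,
$$\mathrm{TV}\big(g;Q'_{T-2}\times(-2,3)\big)\to\gamma'(T-2)^{d-1}\quad\text{in }L^1\text{ as }\rho\to\infty.\tag{14}$$

**Step 2: favorable patches.** Using $\gamma>1$, fix $0<\epsilon<1/100$ with $1+2\epsilon<\gamma$. Let $T$ be large, to be chosen below. Call the patch $A'=Q'_{T+20}$ *favorable* if:

1. $A'\times(-1,0)$ contains no point of the process;
2. every point of $A'\times[-10,-1]$ is within $\epsilon$ of a point of the process in that set;
3. every point of $A'\times[0,10]$ is within $\epsilon$ of a point of the process in that set.

The first two conditions hold with a probability $\pi_0>0$ that does not depend on $\rho$. The third holds with probability tending to one as $\rho\to\infty$.

On a favorable patch, every point of $A'\times[-10,10]$ is within $1/2+\epsilon$ of the process. By convexity, each cell meeting $U=Q'_{T+6}\times(-2,3)$ lies within distance $1$ of its nucleus.

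Suppose a facet meets $U$ and separates an upper point $x$ from a lower point $y$. Then $e\cdot(x-y)\ge1$ and $|x-y|\le1+2\epsilon$. Its unit normal thus has vertical component at least $1/(1+2\epsilon)$. Along an upward vertical line the heights of the successive nuclei increase, so the line crosses the jump set of $\bar H$ only once. Therefore
$$\mathrm{TV}(\bar H;U)\le(1+2\epsilon)(T+6)^{d-1}.$$

**Step 3: the saving.** Let $\chi:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $Z_T$, and zero outside $Z_{T+2}$. On a favorable patch, replace the labels of $g$ by
$$\theta_x=\max\{g(x),\,\chi(x)H(x)\},$$
and call the new function $\tilde g$. Only points in $Q'_{T+2}\times(0,3/2]$ change labels, so the change is compactly supported in $U$.

In $U\cap Z_{T-2}$ we have $\tilde g=\bar H$. In the rest of $U$, we use
$$|\theta_x-\theta_y|\le|g(x)-g(y)|+|H(x)-H(y)|+|x-y|.$$
By (4), the last term contributes at most $CT^{d-2}$. Hence
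$$\mathrm{TV}(\tilde g;U)-\mathrm{TV}(g;U)\le(1+2\epsilon)(T+6)^{d-1}+CT^{d-2}-\mathrm{TV}\big(g;Q'_{T-2}\times(-2,3)\big).$$
Choose $T$ so large that the first two terms on the right sum to at most $\gamma(T-2)^{d-1}-1$. By (14), modifying $g$ when the patch is favorable saves at least $\pi_0-o(1)$ in expectation.

Repeat this on a horizontal grid of patches, whose period is a multiple of $S\rho^{-1/d}$ lying in $[T+40,T+41]$. The modifications have disjoint supports, and the resulting function satisfies the hypothesis of (9). Thus
$$\limsup_{\rho\to\infty}\beta_d(\rho)\le\gamma+\epsilon'-\frac{\pi_0}{(T+41)^{d-1}}.$$
Neither $T$ nor $\pi_0$ depends on $\epsilon'$. Letting $\epsilon'\to0$ completes the proof. ∎
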